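# Order $(\log n)^2$ Responses Are Necessary and Sufficient for Root-$n$ Error-in-Variables Regression with Unknown Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corrections for mismeasured covariates usually require a known link function or a linearity condition on the covariates. We show that a small number of responses can replace both. Suppose that $q$ conditionally independent responses depend on $p$ covariates through a fixed number of latent predictors, which together involve $s$ covariates. Each response has its own unknown analytic link. The covariates have additive errors, multiplicative errors or missing entries, and only the first two moments of the errors are known. We construct a nearly linear time estimator of the span of the sparse directions, with squared error of order $s\log(ep/s)/n+e^{-c\sqrt q}$. Thus $C(\log n)^2$ responses give the rate that is optimal even when the latent predictors are observed. Conversely, root-$n$ estimation is impossible with $o((\log n)^2)$ responses, even for two covariates with known Gaussian errors.

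## 1. Introduction

Association studies often record many outcomes per subject, such as diagnoses or questionnaire items, together with covariates that are noisy or incomplete. A central aim is to find the few sparse combinations of covariates that drive the outcomes. The outcomes are rarely linear in these combinations, and the form of the nonlinearity is rarely known.

For linear models, high-dimensional measurement errors can be corrected using their covariance alone [1, 2, 3]. Wu, Zheng, Li and Zhang [4] observed that multiple responses help, because the latent predictors can be extracted from the responses without touching the corrupted covariates. Their method COSS has a squared error bound of order $s^3\log p/n+s/q$ for each sparse direction. They left the extension to generalized linear models open.

Nonlinear links are harder. For a known link, conditional scores handle Gaussian errors [5], Taylor expansions give approximate high-dimensional corrections [6], and logistic regression with missing covariates admits parametric rates for unknown designs [7]. For an unknown link, the closest work is that of Carroll and Li [8] and Li and Yin [9]. They adapt inverse regression [10] to mismeasured covariates, but their exact results need linearity or normality conditions. Methods that avoid such conditions, such as [11], use exact covariates, as does recent work on multi-response index models [12]. Nonparametric regression with Gaussian errors has logarithmic rates [13]. Conditionally independent measurements can restore identification [14], but lead to an ill-posed inverse problem. In panel data, high-order corrections remove the bias due to estimated latent effects [15, 16, 17], but they use a known likelihood.

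We ask how many responses are needed to carry the idea of [4] over to unknown links and general covariates. Our contributions are threefold. First, we propose sliced instrumented polynomials (SLIP), a nearly linear time method that estimates neither the links nor the error distribution. Second, we prove that it attains the minimax rate $s\log(ep/s)/n$ once $q\ge C(\log n)^2$. This includes generalized linear models with independent responses. Third, we prove that the order $(\log n)^2$ cannot be lowered. To our knowledge, no root-$n$ guarantee or threshold was previously available in this setting.

Section 2 describes the model and the method, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2. Multi-response regression with unknown links under measurement errors

### 2.1. Model setting

The subjects are independent and identically distributed. Given the covariate $x_i\in\mathbb R^p$, the responses $Y_{i1},\dots,Y_{iq}\in\{0,1\}$ are independent, with
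$$
\Pr(Y_{ij}=1\mid x_i)=f_j(z_i),\qquad z_i=U^\top x_i. \tag{1}
$$
The matrix $U\in\mathbb R^{p\times r}$ has orthonormal columns and at most $s$ nonzero rows. The rank $r$ is fixed and known. The links $f_j$ are unknown, so the target is the column space of $U$. We write $\|\cdot\|$ for the Euclidean or operator norm.

Other responses reduce to (1). A response in $[0,1]$ can be replaced by a Bernoulli draw with that mean, and counts or continuous responses can be thresholded. A generalized linear model with coefficient matrix $U(v_1,\dots,v_q)$ then has $f_j(z)=\mu_j(v_j^\top z)$.

We observe $w_i=x_i+a_i$ instead of $x_i$, where $E(a_i\mid x_i)=0$. As in [1], we use a known matrix function $D$ satisfying
$$E\{D(w_i)\mid x_i\}=\operatorname{Cov}(a_i\mid x_i).$$

1. *Additive errors.* If $a_i$ has known covariance $\Sigma_A$, take $D=\Sigma_A$.
2. *Multiplicative errors.* If $x_{ik}m_{ik}$ is recorded, with independent multipliers $m_{ik}$, take $w_{ik}=x_{ik}m_{ik}/Em_{ik}$ and $D(w_i)=\operatorname{diag}\{w_{ik}^2\operatorname{Var}(m_{ik})/Em_{ik}^2\}$. Bernoulli multipliers describe missing data.

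Let $X,Z,W,A$ be the matrices with rows $x_i^\top,z_i^\top,w_i^\top,a_i^\top$.

### 2.2. Scalable estimation by SLIP

If $z$ were observed, we could recover the span of $U$ as the null space of $E\operatorname{Cov}(x\mid z)$. This needs no linearity condition. The responses, however, locate $z$ only up to an unknown change of coordinates and an error of order $q^{-1/2}$. Consequently $z$ still varies within any slice formed from the responses. We form slices with one half of the responses and cancel the remaining variation with the other half.

The method uses constants $d,\varepsilon_0,C_0,c_0,\varepsilon,\kappa,c_1$, specified in the Appendix. Put
$$
K=\lfloor\min(c_0\log n,\ c_1\sqrt q)\rfloor,\qquad m=\lceil K/\kappa\rceil,\qquad h=2\varepsilon/m.
$$

The first step computes scores. Reserve $d$ subjects as landmarks and one more, indexed by $0$, as an anchor. From now on $n$ counts the remaining subjects, which affects only constants. Let $g_j\in\{0,1\}^d$ list the landmarks' values of response $j$. Assign each response to $J_1$ or $J_2$ by a fair coin, and draw an $r\times d$ standard Gaussian matrix $O$. Define
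$$
\tilde t_i=\frac2q\sum_{j\in J_1}g_j(Y_{ij}-Y_{0j}),\quad
\tilde y_i=\frac2q\sum_{j\in J_2}g_j(Y_{ij}-Y_{0j}),\quad
t_i=O\tilde t_i,\quad y_i=O\tilde y_i. \tag{2}
$$
Comparing subjects through inner products with other subjects is a device from network estimation [18].

The second step forms slices. Retain subject $i$ if $\|\tilde t_i\|\le\varepsilon_0$ and $t_i\in[-\varepsilon,\varepsilon)^r$. Divide this cube into $m^r$ cells of side $h$. The retained subjects in one cell form a *slice*, called *inner* if the cell lies in $[-\varepsilon/2,\varepsilon/2]^r$. Define two orthogonal projections on $\mathbb R^n$:

- $\Pi$ replaces each retained coordinate by its slice average and sets all others to zero.
- $R$ subtracts the slice average from each coordinate in an inner slice and sets all others to zero.

The third step removes the bias. Let $\bar y_i$ be the projection of $y_i$ onto $[-C_0\varepsilon,C_0\varepsilon]^r$. For retained $i$, let row $i$ of $B$ list the monomials of degree at most $K$ in $\bar y_i/(C_0\varepsilon)$. The other rows are zero. With $+$ denoting the pseudo-inverse, set
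$$
N=R-RB(\Pi B)^+,\qquad
\widehat M=\frac1n\Big\{W^\top NW-\sum_iN_{ii}D(w_i)\Big\}. \tag{3}
$$
Thus $N$ takes within-slice residuals from a series instrumental variable regression [19], with the slices as instruments. We will show that some polynomial of $\bar y_i$ is almost unbiased for $z_i$. That polynomial depends on the links, but we need not know it, because $N$ annihilates every polynomial of degree at most $K$.

The last step finds sparse null vectors of $\widehat M$. For retained $i$, let row $i$ of $V\in\mathbb R^{n\times r}$ be the center of its cell, minus the average of these centers over retained subjects. The other rows are zero. Put
$$\widehat\Gamma=W^\top V/n,\qquad \widehat H=\widehat M+\widehat\Gamma\widehat\Gamma^\top.$$
For each column $\widehat\Gamma_k$, run iterative hard thresholding [20] from $u=0$:
$$
u\leftarrow \mathrm{HT}_{\bar s}\{u-\eta(\widehat Hu-\widehat\Gamma_k)\}. \tag{4}
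$$
Here $\mathrm{HT}_{\bar s}$ keeps the $\bar s$ entries of largest magnitude, $\bar s$ is a constant multiple of $s$, and $\eta$ is a constant.

**Algorithm 1 (SLIP).**

1. Compute the scores (2) and form the slices.
2. Compute $B$, $(\Pi B)^+$ and $\widehat\Gamma$.
3. For $k=1,\dots,r$, run (4) for a constant multiple of $\log n$ iterations.
4. Return an orthonormal basis $\widehat U$ of an $r$-dimensional space containing the resulting vectors.

The matrices $N$ and $\widehat H$ need not be formed. For both error types above and $s\le n$, the cost is $n(p+q)$ times a power of $\log n$ arithmetic operations.

## 3. Theoretical properties

### 3.1. Technical conditions

Fix $L\ge1$. The sub-Gaussian and sub-exponential norms are denoted by $\psi_2$ and $\psi_1$.

**Condition 1.** Given $x$, the error $a$ is independent of the responses, and $\|b^\top a\|_{\psi_2}\le L$ and $\|b^\top D(w)b'\|_{\psi_1}\le L$ for all unit vectors $b,b'$.

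**Condition 2.** The support $\mathcal Z$ of $z$ is convex, contains a ball of radius $1/L$, and lies in the ball of radius $L$ about zero. On $\mathcal Z$, the density of $z$ lies between $1/L$ and $L\operatorname{dist}(z,\partial\mathcal Z)^{-1/2}$.

**Condition 3.** Given $z$, we have $\|b^\top x\|_{\psi_2}\le L$ for every unit vector $b$. If also $U^\top b=0$, then $\operatorname{Var}(b^\top x\mid z)\ge1/L$.

**Condition 4.** Each $f_j$ extends holomorphically to the complex $1/L$-neighborhood of $\mathcal Z$ and is bounded there by $L$. For all $z,z'\in\mathcal Z$,
$$
\frac1q\sum_j\{f_j(z)-f_j(z')\}^2\ge L^{-2}\|z-z'\|^2 .
$$

Condition 1 covers sub-Gaussian additive errors. It also covers sub-Gaussian multipliers when the covariates have bounded entries. Condition 2 allows every density bounded above and below on $\mathcal Z$. Condition 3 plays the role of a restricted eigenvalue condition, and it allows $E(x\mid z)$ to be nonlinear or discontinuous.

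Condition 4 says that the responses jointly distinguish different values of $z$. It holds for logistic, probit and thresholded Poisson models if the $v_j$ are bounded and the eigenvalues of $q^{-1}\sum_jv_jv_j^\top$ are bounded away from zero.

Let $\mathcal P$ be the class of models in Section 2.1 that satisfy Conditions 1–4.

### 3.2. Main results

**Theorem 3.1 (Estimation).** *For every $\alpha\in(0,1)$, there are tuning constants and constants $C,c>0$, depending only on $(r,L,\alpha)$, such that under every model in $\mathcal P$, with probability at least $1-\alpha$,*
$$
\|\widehat U\widehat U^\top-UU^\top\|_F^2\le C\Big\{\frac{s\log(ep/s)}n+e^{-c\sqrt q}\Big\}.
$$

In particular, SLIP is consistent whenever $s\log(ep/s)=o(n)$ and $q\to\infty$, however slowly.

**Theorem 3.2 (Lower bound).** *Fix $r$ and $\tau>0$, and let $L$ be sufficiently large. There is $c>0$ such that the following holds for all sufficiently large $n$, all $q\ge r$ and all $r<s\le p$. For every estimator $\widehat U$, some model in $\mathcal P$ with independent $N(0,\tau^2I_p)$ additive errors satisfies, with probability at least $1/4$,*
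$$
\|\widehat U\widehat U^\top-UU^\top\|_F^2\ge c\min\Big[1,\ \frac{s\log(ep/s)}n+\frac1n\exp\Big\{\frac{c(\log n)^2}{q+\log n}\Big\}\Big].
$$
*The bound without the exponential term remains valid if $z_1,\dots,z_n$ are observed.*

Together the theorems determine the order of the number of responses needed. Rates below are in probability.

**Corollary 3.1.** *Let $L$ be sufficiently large and $r<s\le p$. If $q\ge C(\log n)^2$, the minimax rate for the squared error over $\mathcal P$ is $\min\{1,s\log(ep/s)/n\}$, and SLIP attains it. If $q=o((\log n)^2)$, no estimator is uniformly root-$n$ consistent, even for fixed $p$ and known Gaussian errors.*

The exponent two has an intuitive explanation. At precision $n^{-1/2}$, an analytic link has relevant components up to frequencies of order $\log n$. The responses resolve frequencies only up to order $\sqrt q$. Unresolved components can be confounded with the dependence of $x$ on $z$.

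## 4. Discussion

A polylogarithmic number of responses removes the need to know the links or to impose linearity on the covariates. This extends the principle of [4] to generalized linear and nonparametric models. Our assumptions do not contain theirs, since we require conditionally independent responses, a fixed rank, and random latent predictors with compact support. The tuning constants are theoretical, and we report no numerical study.

Finite smoothness would not suffice. For links with only $\beta$ bounded derivatives on $\mathcal Z$, one can take $k=\lfloor n^{1/(10\beta)}\rfloor$ in the proof of Theorem 3.2, because $|T_k^{(j)}|\le k^{2j}$ on $[-1,1]$. Inequality (11) then shows that root-$n$ estimation needs at least order $k^2$ responses, a power of $n$.

Below the threshold, our upper and lower bounds do not match. They also leave open whether fewer responses suffice for the sparse rate when $s\log(ep/s)$ diverges.

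## Appendix

### Proof of Theorem 3.1

Write $\delta_n^2=s\log(ep/s)/n$. Unprimed constants $C,c$ depend only on $(r,L,\alpha)$ and not on $\varepsilon,\kappa,c_1$. Take $d,\varepsilon_0,C_0,\rho$ from Lemma 1. Set $c_0=1/(20\log C_2)$, with $C_2$ from Lemma 4. Then choose $\varepsilon$, $\kappa$ and $c_1$ sufficiently small, in that order, with
$$C_0\varepsilon/\rho\le e^{-1/c_0}.$$
Primed constants may also depend on these three choices.

The loss is at most $2r$. We may therefore assume that $q$ and $1/\delta_n$, and hence $n$, exceed any required constant. Since $\varepsilon\kappa/K\le h\le2\varepsilon\kappa/K$, the quantity $h\sqrt q\ge\varepsilon\kappa/c_1$ is as large as we wish.

Call an event *likely* if it fails with probability at most $\alpha/30$. We work on the intersection of fewer than thirty such events. Throughout, we condition on the reserved subjects, the split and $O$, and assume the conclusions of Lemma 1.

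Call a unit vector *sparse* if it has at most $2\bar s+2s$ nonzero entries. Suppose that a linear, quadratic or bilinear form, at any fixed sparse arguments, exceeds $nv$ in absolute value with probability at most $Ce^{-cnv^2}$ for $0<v\le1$. Taking $1/4$-nets on all supports shows that its supremum is likely at most $C'n\delta_n$. We call this the *net bound*. Together with Bernstein's inequality it gives, for all sparse $b$,
$$
\|Xb\|+\|Wb\|\le C\sqrt n. \tag{5}
$$

**Part 1: Properties of $N$.** Let $\mathcal F$ be generated by all covariates $x_i$ and all responses in $J_1$. Put
$$\bar B=E(B\mid\mathcal F),\qquad \bar N=R-R\bar B(\Pi\bar B)^+.$$
The number of slices and the number of columns of $B$ are at most $C'(\log n)^r$. By Lemma 2 and Chernoff's bound, it is likely that all slice sizes satisfy $cnh^r\le n_\ell\le Cnh^r$.

Consider the empirical law of $\bar y_i$ in slice $\ell$, and also its conditional expectation given $\mathcal F$. Condition on the slice labels. By Lemma 2 and Chebyshev's inequality, each of these laws violates the hypothesis of Lemma 4 with probability at most $1/n_\ell$. For the second law we also use Jensen's inequality. Hence it is likely that Lemma 4 applies to both families.

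The variance of conditional means is at most the total variance. Lemma 4 therefore gives, for $B^\circ\in\{B,\bar B\}$ and every vector $\gamma$,
$$
\|RB^\circ\gamma\|\le C\kappa\|\Pi B^\circ\gamma\|,\qquad
\|\Pi B^\circ\gamma\|\ge c'\sqrt n\,C_2^{-K}\|\gamma\|\ge c'n^{9/20}\|\gamma\|. \tag{6}
$$
Since $(\Pi B)^+=(\Pi B)^+\Pi$, it follows that
$$
NB=0,\qquad \|N-R\|\le C\kappa,\qquad \|N\|\le2,\qquad\|\bar N\|\le2. \tag{7}
$$

**Part 2: Removing the measurement errors.** We claim that, uniformly over sparse $b,b'$,
$$
\big|b^\top\widehat Mb'-n^{-1}(Xb)^\top NXb'\big|\le C'\delta_n. \tag{8}
$$
Condition on $X$ and all responses, which fixes $N$. After multiplication by $n$, the difference equals
$$
(Xb)^\top NAb'+(Ab)^\top NXb'
+\sum_iN_{ii}\,b^\top\{a_ia_i^\top-D(w_i)\}b'
+\sum_{i\ne k}N_{ik}(a_i^\top b)(a_k^\top b').
$$
The first two terms have the required tails by (5) and (7). The third has them by Bernstein's inequality.

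The last term is four times the average, over subsets $I$ of subjects, of the same sum restricted to $i\in I$ and $k\notin I$. Each restricted sum is a centered quadratic form in independent sub-Gaussian variables, with matrix norm at most $2$. The Hanson–Wright bound on its moment generating function [21] and Jensen's inequality give the required tail. The net bound proves (8).

**Part 3: The true directions are nearly null.** Let $P^*$ be as in Lemma 3. Fix $k\le r$. Define $e_i=z_{ik}-P_k^*(\bar y_i)$ for retained $i$, and $e_i=0$ otherwise. The matrix $N$ ignores subjects that are not retained, and $NB=0$. Thus the $k$th column of $NZ$ equals $Ne$.

Write $e=\bar e+e^\circ$, where $\bar e=E(e\mid\mathcal F)$. Lemma 3 and Markov's inequality show that it is likely that
$$|(Xb)^\top N\bar e|\le C\sqrt n\|\bar e\|\le C'n\big(n^{-1}+e^{-c'\sqrt q}\big).$$
For the centered part, put $\Xi=B-\bar B$ and decompose
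$$
Ne^\circ=\bar Ne^\circ-R\Xi(\Pi B)^+\Pi e^\circ-R\bar B\{(\Pi B)^+-(\Pi\bar B)^+\}\Pi e^\circ .
$$
Given $\mathcal F$, the vector $e^\circ$ and each column of $\Xi$ have independent, centered, bounded entries. Hoeffding's inequality and the net bound give
$$\sup_b|(Xb)^\top\bar Ne^\circ|\le C'n\delta_n.$$

Let $\Lambda_n$ denote a factor of the form $C'(\log n)^C$. Applying the same argument to the columns of $\Xi$ gives $\sup_b\|(Xb)^\top R\Xi\|\le\Lambda_nn\delta_n$. Since $\Pi$ has rank $m^r$, Markov's inequality gives $\|\Pi e^\circ\|+\|\Pi\Xi\|_F\le\Lambda_n$. By (6), the second term of the decomposition contributes at most $\Lambda_nn^{-9/20}\,n\delta_n$.

For matrices of equal rank, $\|S^+-T^+\|\le2\|S^+\|\|T^+\|\|S-T\|$ by [22]. Also $\|\bar B\|\le\Lambda_n\sqrt n$. The third term therefore contributes at most $\Lambda_nn^{1/10}\le\sqrt n\le n\delta_n$. Combining these bounds with (8),
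$$
\sup_{b\text{ sparse}}\|b^\top\widehat MU\|\le C'\big(\delta_n+e^{-c'\sqrt q}\big). \tag{9}
$$

**Part 4: Curvature.** We first show that $Q=\widehat\Gamma^\top U$ is invertible. The slice sizes are comparable, so $V^\top V\succeq cn\varepsilon^{r+2}I$. The rows of $V$ sum to zero and have norm at most $C\varepsilon$.

By Lemma 2 and Markov's inequality, the distances of the retained $z_i$ from their slice points $z_\ell^\circ$ sum to at most $Cn\varepsilon^rh$. Expanding $G^{-1}$ at zero, with Jacobian $J$, gives
$$
\|V^\top Z-V^\top VJ^\top\|\le Cn\varepsilon^{r+1}(\varepsilon^2+h).
$$
Here $\sigma_{\min}(J)\ge c$, and it is likely that $\|V^\top AU\|\le C\sqrt n$. For small $\varepsilon$ and $\kappa$, we conclude that $\sigma_{\min}(Q)\ge c\varepsilon^{r+2}$. By (5), $\|\widehat\Gamma^\top b\|\le C$ for sparse $b$, so $\|Q\|\le C$.

Let $b$ be a unit vector with at most $2\bar s+s$ nonzero entries, and put $b_\perp=b-UU^\top b$. The slice label is independent of $x$ given $z$. By Condition 3, within each slice $b^\top x$ is sub-Gaussian with variance at least $\|b_\perp\|^2/L$. The projection $R$ removes slice means, and the inner slices contain at least $cn\varepsilon^r$ subjects. Conditionally on the labels, the Hanson–Wright inequality and the net bound give
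$$\|RXb\|^2/n\ge c\varepsilon^r\|b_\perp\|^2-C'\delta_n.$$
With (7) and (8), this yields
$$
b^\top\widehat Hb\ge c\varepsilon^r\|b_\perp\|^2+\big(c\varepsilon^{r+2}\|U^\top b\|-C\|b_\perp\|\big)_+^2-C\kappa-C'\delta_n .
$$
Since $\|U^\top b\|^2+\|b_\perp\|^2=1$, the first two terms sum to at least $2\lambda$, for some $\lambda>0$ independent of $\kappa$ and $\bar s$. Taking $\kappa$ and $\delta_n$ small, we obtain for all such $b,b'$
$$
b^\top\widehat Hb\ge\lambda,\qquad |b^\top\widehat Hb'|\le\bar\lambda, \tag{10}
$$
where $\bar\lambda>\lambda$ is also independent of $\bar s$.

**Part 5: The iteration.** Let $u^*$ be the $k$th column of $UQ^{-1}$. It has at most $s$ nonzero entries and norm at most $C'$. It satisfies $\widehat Hu^*-\widehat\Gamma_k=\widehat Mu^*$.

Take $\eta=\lambda/\bar\lambda^2$. By (10), every principal submatrix of $I-\eta\widehat H$ of size at most $2\bar s+s$ has norm at most $(1-\lambda^2/\bar\lambda^2)^{1/2}<1$.

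For a vector $v$, let $T$ be the set kept by thresholding and let $S$ be the support of $u^*$. If $\bar s<p$, then $T\setminus S$ has at least $\bar s-s$ elements, and $|v|$ is at least as large on each of them as anywhere on $S\setminus T$. Hence
$$
\|\mathrm{HT}_{\bar s}(v)-u^*\|\le\|(v-u^*)_{T\cup S}\|+\|v_{S\setminus T}\|
\le\Big(1+\sqrt{\tfrac{s}{\bar s-s}}\Big)\|(v-u^*)_{T\cup S}\|.
$$
This is trivially true if $\bar s\ge p$. For a large constant $\bar s/s$, each iteration thus satisfies, by (9),
$$
\|u_{\rm new}-u^*\|\le(1-c')\|u-u^*\|+C'\big(\delta_n+e^{-c'\sqrt q}\big).
$$
After $C'\log n$ iterations, the error is at most $C'(\delta_n+e^{-c'\sqrt q})$. Since $\sigma_{\min}(UQ^{-1})\ge c$, the projections onto the estimated and true spans differ by the same order. ∎

### Proof of Theorem 3.2

Constants now depend on $r$ and $\tau$. We prove the two terms separately, starting with $r=1$.

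**Part 1: The exponential term.** Let $\vartheta$ be uniform on $[-\pi,\pi]$, let $t=\cos\vartheta$, and set $k=\lfloor(\log n)/20\rfloor$. Given $\vartheta$, draw independent responses with mean $1/2+t/4$. Independently draw $\xi\in\{-1,1\}$ with probabilities
$$\omega_\xi(\vartheta)=\tfrac12+\tfrac14\xi\cos k\vartheta.$$
For $0\le\theta\le n^{-1/4}$, define
$$
x_1=t+\theta(4\cos k\vartheta-\xi),\qquad x_2=\xi,\qquad
U_\theta=\frac{(1,\theta,0,\dots,0)^\top}{\sqrt{1+\theta^2}}.
$$
The other covariates are independent standard Gaussians.

Then $z=\{t+4\theta T_k(t)\}/\sqrt{1+\theta^2}$, where $T_k$ is the Chebyshev polynomial. On the complex disc $|t|\le4$ we have $|T_k|\le9^k$, and $\theta9^k\to0$. So for large $n$, the map $t\mapsto z$ has a holomorphic inverse on $|z|\le2$, with derivative close to one. Since $t$ has the arcsine density, Conditions 2 and 4 hold. Condition 3 follows from $\operatorname{Var}(\xi\mid t)\ge3/4$.

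Reveal $\xi$ to the statistician. Only $(Y,w_1,\xi)$ then carries information about $\theta$. Let $\pi_t(y)$ be the response likelihood and $\phi$ the $N(0,\tau^2)$ density. The density of the data is
$$
p_\theta(y,w,\xi)=E_\vartheta\big[\omega_\xi(\vartheta)\,\pi_t(y)\,\phi\{w-t-\theta(4\cos k\vartheta-\xi)\}\big].
$$
Put $\mathcal L_t=\pi_t(y)\phi(w-t)$ and $\|g\|_*^2=\sum_y\int|g|^2/(E_\vartheta\mathcal L_t)\,dw$. Since $\omega_\xi\ge1/4$,
$$\chi^2(p_\theta,p_0)\le4\sum_\xi\|p_\theta-p_0\|_*^2.$$
For any family $g_\vartheta$, the Cauchy–Schwarz inequality gives
$$
\|E_\vartheta g_\vartheta\|_*^2\le E_\vartheta\sum_y\int|g_\vartheta|^2/\mathcal L_t\,dw .
$$

Expand $p_\theta$ to first order in $\theta$. The remainder has squared norm at most $C\theta^4$, because
$$\int\frac{\{\phi(w-a)-\phi(w)+a\phi'(w)\}^2}{\phi(w)}\,dw=e^{a^2/\tau^2}-1-a^2/\tau^2.$$
The linear term contains only high frequencies, since
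$$
\omega_\xi(\vartheta)(4\cos k\vartheta-\xi)=\tfrac74\cos k\vartheta+\tfrac12\xi\cos2k\vartheta .
$$
Let $\Psi_t=\pi_t(y)\phi'(w-t)$. The function $\vartheta\mapsto\Psi_{\cos\vartheta}$ is entire, even and periodic. For $l\in\{k,2k\}$ and $0<v\le1$, shifting the contour gives
$$
E_\vartheta\{\cos(l\vartheta)\Psi_{\cos\vartheta}\}=e^{-lv}E_\vartheta\{e^{il\vartheta}\Psi_{\cos(\vartheta+iv)}\}.
$$
The displacement $\Delta=\cos(\vartheta+iv)-t$ satisfies $|\Delta|\le2v$. Direct calculation shows that
$$
\sum_y\frac{|\pi_{t+\Delta}(y)|^2}{\pi_t(y)}\le(1+|\Delta|^2/3)^q,\qquad
\int\frac{|\phi'(w-\Delta)|^2}{\phi(w)}\,dw\le C.
$$
The linear term therefore has squared norm at most $C\theta^2\exp(-2kv+4qv^2/3)$. Taking $v=k/(q+k)$ yields
$$
\chi^2(p_\theta,p_0)\le C\theta^2\exp\Big\{-\frac{2k^2}{3(q+k)}\Big\}+C\theta^4. \tag{11}
$$

Choose $\theta^2=cn^{-1}\exp[2k^2/\{3(q+k)\}]$, which is at most $cn^{-29/30}$. For small $c$, the Kullback–Leibler divergence between the two samples is at most $1/8$. The two projections have squared distance $2\theta^2/(1+\theta^2)$. Le Cam's two-point method [23] gives the exponential term.

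**Part 2: The sparse term.** Let $z$ be uniform on $[-1,1]$ and let $f_j(z)=1/2+z/4$. Put $x=uz+(I-uu^\top)g$, with $g$ an independent standard Gaussian vector. Reveal $z$. The responses then carry no information about $u$, and
$$w\mid z\sim N\{uz,\ (1+\tau^2)I-uu^\top\}.$$
The divergence between the samples for unit vectors $u,u'$ is at most $Cn\|u-u'\|^2$.

Take $u=(\sqrt{1-\theta^2},\theta v^\top)^\top$. Here $v$ ranges over a $c$-separated set of unit vectors with at most $s-1$ nonzero entries. The Varshamov–Gilbert argument provides such a set with log-cardinality at least $cs\log(ep/s)$. With $\theta^2=c\min(1,\delta_n^2)$, Fano's method gives the claim, or Le Cam's method if the set has two elements [23].

**Part 3: General rank.** Apply these constructions with $(p-r+1,s-r+1)$ in place of $(p,s)$. Append $r-1$ independent uniform covariates as additional latent predictors. Divide the responses into $r$ nearly equal groups, one for each predictor, and give the new groups the link $1/2+z/4$. The conditions still hold, and the added variables carry no information about the hypotheses. Only the constants change. ∎

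### Lemmas and their proofs

We use the conventions of the proof of Theorem 3.1. Given the reserved subjects, the split and $O$, let $\tilde G(z),\tilde F(z),G(z),F(z)$ be the conditional means of $\tilde t,\tilde y,t,y$. If $\|O\|\le C$, Hoeffding's inequality shows that each score deviates from its mean by more than $v$ with probability at most $Ce^{-cqv^2}$. Scores from different halves are independent given $z$.

**Lemma 1 (Local coordinates).** *There are constants $d,\rho,\varepsilon_0,C_0$ such that, for large $q$, the following is likely. For a ball $\mathcal B\subset\mathcal Z$ of constant radius about the anchor $z_0$:*

1. *The density of $z$ is at most $C$ on $\mathcal B$.*
2. *We have $\|O\|\le C$ and $\|\tilde F(z)\|+\|\tilde G(z)\|\le C(\|z-z_0\|+q^{-1/2})$ on $\mathcal Z$. On $\mathcal Z\setminus\mathcal B$, we have $\|\tilde G(z)\|\ge2\varepsilon_0$.*
3. *The maps $F,G$ are bi-Lipschitz on $\mathcal B$ with constant $C$, and their inverses map $[-2\rho,2\rho]^r$ into $\mathcal B$. These inverses and all $f_j\circ F^{-1}$ extend holomorphically, with bound $C$, to the polydisc of radius $2\rho$ about zero.*
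4. *For $q^{-1/2}\le\varepsilon\le\rho$, the map $F\circ G^{-1}$ sends $[-2\varepsilon,2\varepsilon]^r$ into $[-C_0\varepsilon/2,C_0\varepsilon/2]^r$.*

**Proof.** Cauchy's estimates bound the first two derivatives of the links near $\mathcal Z$. Define
$$
\mathcal K(u,z)=q^{-1}\sum_jf_j(u)f_j(z),\qquad
\psi(u)=\frac{\mathcal K(u,z)-\mathcal K(u,z')}{\|z-z'\|}\quad(z\ne z').
$$
The first two derivatives of $\psi$ are uniformly bounded. Condition 4 gives $\psi(z)-\psi(z')\ge L^{-2}\|z-z'\|$, so $\|\nabla\psi\|\ge L^{-2}$ somewhere in $\mathcal Z$. By convexity, $\mathcal Z$ contains a ball of radius $v/L$ within distance $2Lv$ of that point, for every $v\in(0,1]$. Taking $v$ to be a small constant gives $\sup_{\mathcal Z}|\psi|\ge c$.

For large constant $d$, the landmarks' latent predictors $\tilde z_1,\dots,\tilde z_d$ form a sufficiently fine net with probability as close to one as desired. Then $\max_k|\psi(\tilde z_k)|\ge c/2$, simultaneously for all $z,z'$.

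Up to an additive constant, $\tilde F_k(z)-\mathcal K(\tilde z_k,z)$ equals
$$q^{-1}\sum_j\{2\,\mathbf 1(j\in J_2)g_{jk}-f_j(\tilde z_k)\}f_j(z).$$
Given $\tilde z_k$, the coefficients are independent, centered and bounded. By Hoeffding's inequality on a fixed net, the gradient is uniformly at most $c/4$ with probability $1-Ce^{-cq}$. Hence $\|\tilde F(z)-\tilde F(z')\|\ge(c/4)\|z-z'\|$ on $\mathcal Z$. The same holds for $\tilde G$.

By Condition 2, $\Pr\{\operatorname{dist}(z_0,\partial\mathcal Z)\le v\}\le C\sqrt v$. Each of the following therefore has probability as close to one as desired, for suitable constants:

- The anchor is at distance at least $c$ from the boundary.
- $\|\tilde F(z_0)\|+\|\tilde G(z_0)\|\le Cq^{-1/2}$.
- $\|O\|\le C$, and the Jacobians of $F,G$ at $z_0$ have singular values at least $c$.

The last statement holds because each Jacobian is distributed as a square Gaussian matrix times a well-conditioned matrix. The holomorphic inverse function theorem, with these uniform bounds, gives $\mathcal B$ and assertion 3. The other assertions follow for small $\varepsilon_0$ and large $C_0$. ∎

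Let $z_\ell^\circ$ be the image under $G^{-1}$ of the center of cell $\ell$.

**Lemma 2 (Slices).** *A subject belongs to slice $\ell$ with probability between $ch^r$ and $Ch^r$. For a constant $C_1\ge1$,*
$$
E\Big[\|z-z_\ell^\circ\|/h+\exp\{2\|\bar y-F(z_\ell^\circ)\|/h\}\ \Big|\ \text{slice }\ell\Big]\le C_1 .
$$

**Proof.** Suppose $z\in\mathcal B$ and $G(z)$ lies in the cube of side $h/2$ concentric with the cell. Then the subject enters the slice with probability at least $1/2$, because $h\sqrt q$ is large and $\varepsilon$ is small. These $z$ have volume at least $ch^r$, which proves the lower bound.

For $z\in\mathcal B$, the probability of entering the slice is at most $C\exp(-c\|z-z_\ell^\circ\|^2/h^2)$. For $z\notin\mathcal B$, it is at most $Ce^{-cq}$. Clipping does not increase the distance from $y$ to $F(z_\ell^\circ)$. So the bracketed quantity has conditional mean, given $z$, at most $C\exp(C\|z-z_\ell^\circ\|/h)$.

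By independence of the halves, its expectation on the slice event is at most
$$
C\int_{\mathbb R^r} e^{C\|v\|/h-c\|v\|^2/h^2}\,dv+Ce^{C/h-cq}\le Ch^r,
$$
where we used $1/h\le\sqrt q$. Both remaining claims follow. ∎

The next lemma inverts the effect of response noise by a Neumann series, as in iterated bias correction [24, 25].

**Lemma 3 (An almost unbiased polynomial).** *There is a polynomial map $P^*:\mathbb R^r\to\mathbb R^r$ of degree at most $K$, bounded by $C$ on $[-C_0\varepsilon,C_0\varepsilon]^r$, such that*
$$
E\big[\mathbf 1(\text{retained})\,\|z-E\{P^*(\bar y)\mid z\}\|^2\big]\le C'\big(n^{-2}+e^{-c'\sqrt q}\big).
$$

**Proof.** For a power series $g(v)=\sum_\beta g_\beta v^\beta$, put $\|g\|_\rho=\sum_\beta|g_\beta|\rho^{|\beta|}$. This norm is submultiplicative. By Lemma 1, the coordinates of $F^{-1}$ and the functions $\varphi_j=f_j\circ F^{-1}$ have norm at most $C$.

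At $z=F^{-1}(v)$,
$$y-v=\frac2q\sum_{j\in J_2}Og_j\{Y_j-\varphi_j(v)\}.$$
The $k$th central moment of $Y_j$ is $\varphi_j(1-\varphi_j)^k+(1-\varphi_j)(-\varphi_j)^k$. It has norm at most $C^k$ and vanishes for $k=1$. Let $M_\beta(v)=E\{(y-v)^\beta\mid z\}$. Multiplying the moment generating functions and majorizing coefficients gives, for $0\le x\le q$,
$$
\sum_\beta\|M_\beta\|_\rho\frac{x^{|\beta|}}{\beta!}\le\Big\{1+\sum_{k\ge2}\frac{(Cx/q)^k}{k!}\Big\}^q\le e^{Cx^2/q}.
$$

For a polynomial $P$ of degree at most $K$, define
$$\mathcal TP(v)=E\{P(y)\mid z=F^{-1}(v)\}=\sum_\beta M_\beta(v)\,\partial^\beta P(v)/\beta!.$$
Since $\|\partial^\beta P\|_\rho\le(K/\rho)^{|\beta|}\|P\|_\rho$ and $c_1$ is small,
$$
\|\mathcal TP-P\|_\rho\le\big(e^{CK^2/(\rho^2q)}-1\big)\|P\|_\rho\le\tfrac12\|P\|_\rho .
$$
Truncation at degree $K$ does not increase the norm. So $\mathcal T$ followed by truncation is invertible on these polynomials, with inverse of norm at most $2$. Choose $P^*$ so that $\mathcal TP^*$ and $F^{-1}$ agree through degree $K$. Its coordinates have norm at most $C$, and for $\|v\|_\infty\le C_0\varepsilon$,
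$$
\|\mathcal TP^*(v)-F^{-1}(v)\|\le C(C_0\varepsilon/\rho)^K\le Ce^{-K/c_0}.
$$

The event that a subject is retained although $z\notin G^{-1}([-2\varepsilon,2\varepsilon]^r)$ has probability at most $Ce^{-c'q}$, and the error is bounded on it. For $z$ in that set, Lemma 1 shows that $y\ne\bar y$ has probability at most $Ce^{-c'q}$. Since $\|y\|\le C$, clipping changes the mean of $P^*$ by at most $C^Ke^{-c'q}$. The definition of $K$ now gives the result. ∎

The final lemma controls a polynomial in the inner slices by its slice averages. It is in the spirit of Rakhmanov's interior bounds for polynomials sampled on a grid [26].

**Lemma 4 (Sampling inequality).** *For each slice $\ell$, let $\nu_\ell$ be a probability law with*
$$\int\exp\{\|y-F(z_\ell^\circ)\|/h\}\,d\nu_\ell\le2C_1.$$
*Let $P$ have degree at most $K$, with coefficient vector $\gamma$ in the monomials of $y/(C_0\varepsilon)$. Write $\nu_\ell P=\int P\,d\nu_\ell$. For small $\kappa$,*
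$$
\sum_{\ell\ \rm inner}\operatorname{Var}_{\nu_\ell}(P)\le C\kappa^2\sum_\ell(\nu_\ell P)^2,\qquad
\|\gamma\|^2\le C_2^{2K}m^{-r}\sum_\ell(\nu_\ell P)^2 .
$$
*The constants $C$ and $C_2>1$ do not depend on $\varepsilon$ or $\kappa$.*

**Proof.** Rescale so that $\varepsilon=1$. This preserves the bi-Lipschitz constants of $F\circ G^{-1}$. Let $\Omega_\ell$ be the image of cell $\ell$ under this map. These sets are disjoint, with diameter at most $Ch$ and volume between $ch^r$ and $Ch^r$. Let $\Omega$ be their union and $\Omega_{\rm in}$ the union over inner cells. For some constant $b_0>0$, the $2b_0$-neighborhood of $\Omega_{\rm in}$ lies in $\Omega$.

For $u\in\Omega_\ell$ and $k\ge1$, the hypothesis gives $(\int\|y-u\|^{2k}d\nu_\ell)^{1/2}\le(Ch)^kk!$. Taylor's formula then yields
$$
\|P-P(u)\|_{L^2(\nu_\ell)}\le P^\sharp(u):=\sum_{\beta\ne0}\frac{|\beta|!}{\beta!}(Ch)^{|\beta|}|\partial^\beta P(u)|. \tag{12}
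$$

Let $v$ be within distance $b_0$ of $\Omega_{\rm in}$. Write $\|\cdot\|_v$ for the $L^2$ norm under $N(v,\sigma^2I)$, where $\sigma^2=1/(C_3K)$. Gaussian hypercontractivity [27] bounds the $L^4$ norm of $P$ by $3^{K/2}\|P\|_v$. For a large constant $C_3$, Hölder's inequality and the Gaussian tail give
$$\|P\mathbf 1_{\Omega^c}\|_v\le\tfrac14\|P\|_v.$$
Expansion in Hermite polynomials gives
$$
\|\partial^\beta P\|_v\le(\sqrt K/\sigma)^{|\beta|}\|P\|_v=(\sqrt{C_3}\,K)^{|\beta|}\|P\|_v. \tag{13}
$$
Since $hK\le2\kappa$, summing a geometric series shows that $\|P^\sharp\|_v\le C\kappa\|P\|_v$.

Let $\bar P$ equal $\nu_\ell P$ on $\Omega_\ell$ and zero outside $\Omega$. By (12), $|P-\bar P|\le P^\sharp$ on $\Omega$. For small $\kappa$ we obtain
$$
\|P\|_v\le2\|\bar P\|_v,\qquad \|P^\sharp\|_v^2\le C\kappa^2\|\bar P\|_v^2. \tag{14}
$$
Integrate the second inequality over the allowed centers $v$. The integrated Gaussian density is at most one everywhere and at least $1/2$ on $\Omega_{\rm in}$. Hence
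$$\int_{\Omega_{\rm in}}(P^\sharp)^2\le C\kappa^2\int\bar P^2.$$
Together with (12), this proves the first claim.

For the second claim, let $\Delta$ be the Laplacian and $E_v$ the expectation under $N(v,\sigma^2I)$. Every polynomial $S$ of degree at most $K$ satisfies
$$S(v)=\sum_k(-\sigma^2/2)^kE_v(\Delta^kS)/k!.$$
By (13), $|S(v)|\le e^{rK/2}\|S\|_v$. Apply this to the derivatives of $P$ and re-expand its Taylor series about zero:
$$
\|\gamma\|\le\sum_\beta|\partial^\beta P(v)|\frac{(C_0+\|v\|_\infty)^{|\beta|}}{\beta!}\le C^K\|P\|_v.
$$
Finally, (14) gives $\|P\|_v^2\le CK^{r/2}m^{-r}\sum_\ell(\nu_\ell P)^2$, which proves the second claim. ∎
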